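# A Short Proof of the Threshold Theorem for Nonprofit Pricing under Isoelastic Demand

Claude

*Autonomous unpublished manuscript*

Keywords: **Capacity Allocation, Dynamic Pricing, Concavity, Nonprofit.**

## Abstract

A nonprofit organization divides its assets in each period between its mission and a revenue activity whose price it controls. Demand is isoelastic, with elasticity $b>1$, and is scaled by a random factor with finite mean and generalized failure rate at least $1/b$. De Véricourt and Lobo showed that the optimal capacity policy is then of threshold type and that the optimal price (the smallest one, in case of ties) is non-increasing in the assets. We give a short, self-contained proof under the same assumptions. After a change of variables, expected revenue is the perspective of a concave function, and an identity for minima transfers this concavity to the value function. The proof uses no second derivatives, first-order conditions or approximating problems. It also gives a threshold for total investment when pricing and banking are both allowed.

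# 1 Introduction

A nonprofit organization that pays for its mission by selling a service must decide how much to spend now and how much to reinvest. De Véricourt and Lobo (2005, 2009) formulate this choice as a stochastic dynamic program. Their main result concerns an organization that also sets its price. Under isoelastic multiplicative demand and a lower bound on the generalized failure rate, all assets up to a threshold should go to revenue customers, and the price should not rise with the assets. This is Theorem 2 of their 2005 manuscript, whose numbering we use.

The difficulty is to carry concavity from one period to the next, since revenue is not jointly concave in price and capacity. Their proof smooths the dynamic program with logarithmic barriers, signs a Hessian determinant at the optimal price, differentiates that price implicitly, and removes the barriers by a limiting argument (their Lemmas 2–5).

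We replace these steps with two observations. First, in the variables $x=y^{1-1/b}$ and $w=p^{1-b}$, where $y$ is capacity and $p$ is price, the failure rate bound makes expected revenue jointly concave on a cone that contains all optimal prices. Second, revenue has the form $R=py\wedge w\Theta$, so for every constant $m$,

$$E[m\wedge R]=\min\{E R,\ E[m\wedge w\Theta]\}.$$

Both terms on the right are concave, and the value functions are mixtures of the functions $r\mapsto m\wedge r$. The concavity needed for the induction follows.

Several ingredients have precedents. Kazaz and Webster (2015) show that concavity of the price-setting newsvendor objective survives the introduction of risk aversion when the uncertainty lies in demand. This is the closest antecedent of our second observation. Kocabıyıkoğlu and Popescu (2011) obtain concavity and submodularity in the single-period problem from bounds on the elasticity of the lost-sales rate. The failure rate bound used here says that this elasticity is at least one. The scaling $y^{1-1/b}$ appears in Monahan, Petruzzi, and Zhao (2004). Changing variables to obtain concavity is an established method in inventory theory (Feng and Shanthikumar 2018), and Bensoussan, Xie, and Yan (2019) take the alternative route of working along the optimal price. Our price comparison is the exchange argument of Topkis (1978), and the mixture representation is standard in the theory of stochastic orders (Shaked and Shanthikumar 2007). The contribution here is the choice of variables together with the identity above, which yield a complete elementary proof.

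We know of no simpler earlier proof. Our comparison is with the 2005 manuscript, as the full text of the 2009 journal version was not available to us.

Section 2 states the model and proves the theorem. Section 3 treats the infinite horizon and banking, and Section 4 concludes. The Appendix shows why a rule for breaking ties is needed.

# 2 Resource Allocation with Pricing

## 2.1 The Model

In each period $t<T$ the organization holds assets $a\ge0$ and chooses a capacity $y\in[0,a]$ and a price $p>0$ for revenue customers. It spends $a-y$ on its mission. Demand is $cp^{-b}\Theta$, with $c>0$ and $b>1$, and $\Theta$ is drawn independently in each period. The nonnegative variable $\Theta$ has finite mean, density $f$ on $[\underline\theta,\bar\theta]$ with $\bar\theta\le\infty$, and tail $G(\theta)=P(\Theta>\theta)$. We assume Condition (11) of de Véricourt and Lobo:

$$g(\theta)=\frac{\theta f(\theta)}{G(\theta)}\ \ge\ \frac1b\qquad(\underline\theta\le\theta<\bar\theta).\tag{1}$$

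Replacing $\Theta$ by $c\Theta$ preserves (1), so we take $c=1$. The function $q(\theta)=\theta^{1/b}G(\theta)$ has derivative $\theta^{1/b-1}G(\theta)(1/b-g(\theta))\le0$ almost everywhere on $(\underline\theta,\bar\theta)$, and it vanishes beyond $\bar\theta$. Hence

$$\Theta\ge\underline\theta>0,\qquad q\ \text{ is non-increasing on }[\underline\theta,\infty).\tag{2}$$

Here $\underline\theta>0$ because otherwise $q(0+)=0$ would force $G\equiv0$. The proofs use only (2) and $E\Theta<\infty$.

Write $\wedge$ for the minimum. The next period's assets equal the revenue

$$R=py\wedge p^{1-b}\Theta.$$

With discount factor $\alpha\in[0,1)$, the optimality equations are $v_T(a)=a$ and

$$v_t(a)=\max_{p>0,\ 0\le y\le a}\ \{a-y+\alpha H^{v_{t+1}}(p,y)\},\qquad H^v(p,y)=E\,v(R).\tag{3}$$

A policy is of *threshold type* if, for each $t<T$, there are $\hat a_t$ and $\hat p_t$ such that the capacity is $a\wedge\hat a_t$ and the price is $\hat p_t$ whenever $a\ge\hat a_t$.

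If $\alpha=0$, then $y=0$ with any constant price is optimal and there is nothing to prove. We therefore take $\alpha>0$. The price plays no role when $a=0$. When several prices are optimal we choose the smallest, following the convention in Section 2 of de Véricourt and Lobo (2005).

## 2.2 Optimal capacity allocation and pricing strategy

Let $\mathcal V$ be the class of continuous, concave, strictly increasing functions $v$ on $[0,\infty)$ with $v(0)=0$. Each $v\in\mathcal V$ is the integral of its right derivative $v'$, which is positive and non-increasing. We begin with the price.

**Lemma 1** *Assume (1) and let $v\in\mathcal V$. For each $y>0$, the function $H^v(\cdot,y)$ has a smallest maximizer $\tilde p(y)$. It satisfies $y\,\tilde p(y)^b\ge\underline\theta$ and is non-increasing in $y$.*

**Proof.** When $yp^b\le\underline\theta$, all capacity is sold, and $H^v(p,y)=v(py)$ is strictly increasing in $p$. Moreover, $H^v(\cdot,y)$ is continuous and positive, and by Jensen's inequality $H^v(p,y)\le v(p^{1-b}E\Theta)\to0$ as $p\to\infty$. So a smallest maximizer exists, and it satisfies $yp^b\ge\underline\theta$.

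Demand exceeds $s$ with probability $G(sp^b)$, so

$$H^v(p,y)=\int_0^y p\,v'(ps)\,G(sp^b)\,ds=\int_0^y s^{-1/b}\,v'(ps)\,q(sp^b)\,ds.$$

Let $y'>y$, $p=\tilde p(y)$ and $p'>p$. For $s\ge y$ we have $sp^b\ge\underline\theta$, so by (2) the last integrand is no larger at $p'$ than at $p$. Thus

$$H^v(p',y')-H^v(p',y)\le H^v(p,y')-H^v(p,y).$$

Adding $H^v(p',y)\le H^v(p,y)$ gives $H^v(p',y')\le H^v(p,y')$. No price above $p$ does better than $p$ at capacity $y'$, so $\tilde p(y')\le p$. ■

Now set

$$\delta=1-1/b\in(0,1),\qquad x=y^\delta,\qquad w=p^{1-b}.$$

Since $x/w=(yp^b)^\delta$, the region $yp^b\ge\underline\theta$ becomes the convex cone

$$C=\{(x,w):\ w>0,\ x\ge\underline\theta^{\,\delta}w\}.$$

**Lemma 2** *Assume (1) and let $v\in\mathcal V$. Then $H^v$ is jointly concave in $(x,w)$ on $C$. The function $K(x)=\max_{p>0}H^v(p,x^{1/\delta})$ is continuous, concave and non-decreasing on $[0,\infty)$, with $K(0)=0$ and $K(1)>0$.*

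**Proof.** We first treat expected revenue. Since $R=w\,\big((x/w)^{1/\delta}\wedge\Theta\big)$,

$$E R=w\,\phi(x/w),\qquad \phi(\zeta)=\int_0^{\zeta^{1/\delta}}G(\theta)\,d\theta=\frac1\delta\int_0^\zeta q(\eta^{1/\delta})\,d\eta.$$

By (2), $\phi$ is concave on $[\underline\theta^{\,\delta},\infty)$. Its perspective $w\phi(x/w)$ is therefore concave on $C$. Indeed, if $(x,w)=\sum_i\tau_i(x_i,w_i)$ is a convex combination, then $x/w$ is the convex combination of the $x_i/w_i$ with weights $\tau_iw_i/w$.

Next, for every constant $m\in[0,\infty]$,

$$E[m\wedge R]=\min\{E R,\ E[m\wedge w\Theta]\}.\tag{4}$$

To see this, note that if $m\ge py$, then $m\wedge R=R\le m\wedge w\Theta$ for every outcome. If $m<py$, then $m\wedge R=m\wedge w\Theta\le R$ for every outcome. Both terms on the right of (4) are concave on $C$, so their minimum is too.

For $\lambda>0$, let $m_\lambda\in[0,\infty]$ be the length of the initial interval $\{s>0:v'(s)>\lambda\}$. By Tonelli's theorem,

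$$v(r)=\int_0^r v'(s)\,ds=\int_0^\infty(m_\lambda\wedge r)\,d\lambda,\qquad\text{so}\qquad H^v=\int_0^\infty E[m_\lambda\wedge R]\,d\lambda.\tag{5}$$

Hence $H^v$ is concave on $C$.

By Lemma 1, for $x>0$ the value $K(x)$ is the maximum of this concave function over those $w$ with $(x,w)\in C$. So $K$ is concave, and hence continuous, on $(0,\infty)$. It is positive there, and it is non-decreasing because $R$ is non-decreasing in $y$ for fixed $p$. Finally, on $C$ we have $R\le w\Theta\le x\Theta/\underline\theta^{\,\delta}$. Thus $K(x)\le v(xE\Theta/\underline\theta^{\,\delta})$, which gives $K(0+)=K(0)=0$. ■

The theorem now follows by backward induction.

**Theorem 1** (de Véricourt and Lobo 2005, Theorem 2) *In the model of Section 2.1, assume (1). For each $t<T$ there is a threshold $\hat a_t\in(0,\infty)$ such that the unique optimal capacity is $y_t^*(a)=a\wedge\hat a_t$. The smallest optimal price $p_t^*(a)$ is non-increasing in $a>0$ and constant for $a\ge\hat a_t$. Furthermore, every $v_t$ belongs to $\mathcal V$.*

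**Proof.** Clearly $v_T\in\mathcal V$. Suppose $v_{t+1}\in\mathcal V$, and let $\tilde p$ and $K$ be given by Lemmas 1 and 2 for $v=v_{t+1}$. Then (3) reads

$$v_t(a)=a+\max_{0\le y\le a}J(y),\qquad J(y)=\alpha K(y^\delta)-y.$$

The function $J$ is continuous and concave, because $K$ is concave and non-decreasing and $y^\delta$ is concave. Since $K(x)/x$ is positive and non-increasing and $\delta<1$, $J$ is positive for small $y>0$ and tends to $-\infty$ as $y\to\infty$. In the variable $x$ it equals $\alpha K(x)-x^{1/\delta}$, which is strictly concave. So $J$ has a unique maximizer $\hat a_t\in(0,\infty)$, and its unique maximizer on $[0,a]$ is $a\wedge\hat a_t$. Therefore

$$y_t^*(a)=a\wedge\hat a_t,\qquad p_t^*(a)=\tilde p(a\wedge\hat a_t),\qquad v_t(a)=a+J(a\wedge\hat a_t).\tag{6}$$

The claims about the price follow from Lemma 1. The function $J(a\wedge\hat a_t)$ is continuous, concave, non-decreasing and zero at $a=0$. Hence $v_t\in\mathcal V$, which completes the induction. ■

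# 3 Extensions and Future Research

## 3.1 Infinite Horizon

The same argument recovers Corollary 3 of de Véricourt and Lobo (2005).

**Corollary 1** *Assume (1). The infinite-horizon version of the model of Section 2.1 has a stationary optimal policy of threshold type, whose price is non-increasing in $a>0$.*

**Proof.** Consider the functions $a+h(a)$, where $h$ is bounded, continuous, concave and non-decreasing, with $h(0)=0$. They form a subset of $\mathcal V$ that is complete for the uniform distance. By (6), the operator in (3) maps this set into itself, and it is a contraction with modulus $\alpha$. The finite-horizon value functions therefore converge to a fixed point $v^*$ in this set. Since rewards are nonnegative, $v^*$ bounds the return of every policy.

The induction step of Theorem 1, applied to $v^*$, gives a stationary policy of the stated form, with some threshold $\hat a$. Its return from the first $n$ periods is $v^*(a_1)-\alpha^nE\,v^*(a_{n+1})$. This tends to $v^*(a_1)$, because $v^*(a)-a$ is bounded and $E\,a_{n+1}\le\hat a^{\delta}E\Theta/\underline\theta^{\,\delta}$. ■

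## 3.2 Pricing with Banking

De Véricourt and Lobo (2005) study banking only at a fixed price, and set aside the model with both decisions. Identity (4) extends to that model. Suppose the organization may also bank $z\ge0$ at gross return $\beta\ge0$, subject to $y+z\le a$. It then spends $a-y-z$ on its mission and starts the next period with $R+\beta z$.

**Proposition 1** *Assume (1), and allow banking in the finite-horizon model of Section 2.1. Then every value function belongs to $\mathcal V$, and there are thresholds $\hat a_t\in[0,\infty]$ and an optimal policy with $y_t^*(a)+z_t^*(a)=a\wedge\hat a_t$ for all $t<T$.*

**Proof.** Suppose $v=v_{t+1}\in\mathcal V$, and let $L(y,z)=\max_{p>0}E\,v(R+\beta z)$. Apply Lemmas 1 and 2 to the function $v(\beta z+\cdot)-v(\beta z)$, which belongs to $\mathcal V$. They show that the maximum is attained in $C$ when $y>0$, and that $L(\cdot,z)$ is continuous and non-decreasing. Subadditivity of $v$ gives $|L(y,z)-L(y,z')|\le v(\beta|z-z'|)$, so $L$ is jointly continuous.

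Comparing $m$ with $py+\beta z$, as in (4), yields

$$E[m\wedge(R+\beta z)]=\min\{E R+\beta z,\ E[m\wedge(w\Theta+\beta z)]\}.$$

By the representation of $v$ in (5), $E\,v(R+\beta z)$ is concave in $(x,w,z)$ on $C\times[0,\infty)$. Maximizing over $w$ and substituting $x=y^\delta$ shows that $L$ is concave for $y>0$, and by continuity for $y\ge0$. Hence

$$J(k)=\alpha\max_{0\le y\le k}L(y,k-y)-k$$

is continuous and concave, with $J(0)=0$. Let $\hat a_t$ be its smallest maximizer, or $\infty$ if it has none. A total investment of $a\wedge\hat a_t$ is then optimal, and $v_t(a)=a+J(a\wedge\hat a_t)\in\mathcal V$. The result follows by backward induction. ■

Proposition 1 concerns total investment only. We do not determine how the price or the banked amount varies with the assets in this model.

# 4 Conclusion

Under isoelastic demand, the failure rate bound (1) says that $\theta^{1/b}G(\theta)$ is non-increasing on the support. This property orders the optimal prices, and it makes expected revenue concave in suitable variables. Identity (4) passes that concavity to the value functions, so the threshold theorem follows by backward induction on the original dynamic program.

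# A Appendix

The proof of Theorem 1 does not need this appendix. We show here that (1) allows several optimal prices, so that price monotonicity can hold only for a suitable selection.

Take $v(a)=a$, as in period $T-1$, and write $u=yp^b$ and $S(u)=\int_0^uG(\theta)\,d\theta$. Then $H^v=y^\delta u^{-\delta}S(u)$. Its derivative in $u$ has the sign of $d(u)=uG(u)-\delta S(u)$, and on the support $d'=(1/b-g)G\le0$.

Let $\underline\theta=1$, and specify the distribution through a smooth $g\ge1/b$ that equals $2$ for large $\theta$. The mean is then finite. On $[1,3]$ take $g=1/b+k\psi$, where $\psi\ge0$ is a nonzero smooth function supported in $(1,2)$.

For $k=0$ we have $d(2)=d(1)=1/b>0$. For large $k$ we have $d(2)\le2G(2)-\delta<0$. By continuity, some $k$ gives $d(2)=0$, and then $d\equiv0$ on $[2,3]$. Every price with $2\le yp^b\le3$ is then optimal, so some selections of optimal prices are not monotone.
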